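# On the Largest Exponent in the Davis–Kahan Bound for Interlaced Spectra, with Application to a Graph Connection Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one normal matrix is perturbed to another, the root mean square of the sines of the angles between their invariant subspaces is at most the norm of the perturbation divided by the spectral separation, however the eigenvalues interlace. We determine for which $p$ the root mean square can always be replaced by the $p$-th power mean, with the same constant $1$. For normal matrices this is possible if and only if $p\le 2$. For Hermitian matrices it is possible if and only if $p\le 5/2$. The examples have sizes $4\times4$ and $5\times5$. With the same Schatten $p$-norm on both sides, we show that as $p\to2$ the best constant exceeds $1$ by order $(p-2)^2$ for Hermitian matrices, and by order $|p-2|$ for normal matrices. The exponent $5/2$ is also sharp in a bound for weighted graphs whose components are joined by new edges.

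**Contents.** 1 Introduction · 2 Preliminaries · 3 Results on Perturbation Upper and Lower Bounds · 4 Application to a Graph Connection Problem

## 1 Introduction

Known $\sin\Theta$ bounds for two separated, but arbitrarily interlaced, sets of eigenvalues are of two kinds.

1. In the Frobenius norm the constant is $1$. For Hermitian matrices this is due to Davis and Kahan [5]. Bhattacharya [1] gives refined versions for normal matrices, in terms of the root mean square $d_{\rm sp}$ of the sines of the principal angles.
2. In a general unitarily invariant norm one pays a larger constant, following Bhatia, Davis and McIntosh [4]. It is $\pi/2$ for Hermitian matrices, which McEachin [8] proved sharp, and less than $2.91$ for normal matrices [3]. See [11] for an account, and [9] for small dimensions.

For the $p$-th power mean of the sines with $p>2$, interpolation between these gives the constant $(\pi/2)^{1-2/p}$ in the Hermitian case. We know of no better bound in the literature.

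In this paper we find how far the left-hand sides of the bounds in [1, Corollary 5.1 and Proposition 2.1] can be strengthened with no loss in the constant. The proofs of those bounds rest on orthogonality, so one would expect $p=2$ to be the limit. We show that it is the limit for normal matrices, but that for Hermitian matrices the limit is exactly $p=5/2$.

The question has commutative analogues. Marzo and Seip [7] showed that the Riesz projection is a contraction from $L^\infty$ to $L^p$ exactly when $p\le4$. Their lower bound, like ours, is a second-order expansion about an extremizer for $p=2$. The value $5/2$ also occurs in a local study of mean chords of plane curves [6]. Neither result is used here.

**Definition 1 (Notations).** We keep the notation of [1]. The matrices $M,\widetilde M\in\mathbb C^{n\times n}$ are normal, with eigenvalues $\lambda_j,\widetilde\lambda_j$ and orthonormal eigenvectors $\mathbf u_j,\widetilde{\mathbf u}_j$. We put $E=\widetilde M-M$. The sets $J,\widetilde J\subseteq\{1,\dots,n\}$ have $q$ elements each, where $1\le q<n$. The matrix $U_J$ has columns $\mathbf u_j$, $j\in J$, and $\widetilde U_{\widetilde J}$ is defined likewise. We write $\|\cdot\|_2$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $\operatorname{sep}(P,Q)$ for the least distance between two finite sets.

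For a matrix $X$ with $q$ columns, $s_1(X)\ge\dots\ge s_q(X)$ are the eigenvalues of $(X^\dagger X)^{1/2}$. Let $\theta_1,\dots,\theta_q$ be the principal angles between $\operatorname{span}(\mathbf u_J)$ and $\operatorname{span}(\widetilde{\mathbf u}_{\widetilde J})$. For $1\le p\le\infty$, with maxima when $p=\infty$, define
$$[X]_p=\Big(\frac1q\sum_{k=1}^q s_k(X)^p\Big)^{1/p},\qquad d_p(J,\widetilde J)=\Big(\frac1q\sum_{k=1}^q\sin^p\theta_k\Big)^{1/p}.$$
Let $C_{\rm N}(p,r)\in[1,\infty]$ be the least constant $C$ such that
$$d_p(J,\widetilde J)\ \le\ C\,\frac{[EU_J]_r}{\operatorname{sep}(\lambda_J,\widetilde\lambda_{\widetilde J^c})}\tag{1}$$
for all $n,M,\widetilde M,J,\widetilde J$ with positive separation. Let $C_{\rm H}(p,r)$ be the least constant when $M$ and $\widetilde M$ are Hermitian.

Thus $d_2=d_{\rm sp}$, and Proposition 1 of [1] gives $C_{\rm N}(2,2)=1$. The paper is organized as follows.

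1. Section 2 collects known results, a sign pattern attached to two separated sets of real numbers, and an inequality for two numbers. Section 3.1 reduces (1) to a Sylvester equation.

2. Section 3.2 contains the main upper bound, **Proposition 1**. For Hermitian matrices,
$$d_{5/2}(J,\widetilde J)\le\frac{\|EU_J\|_2}{\operatorname{sep}(\lambda_J,\widetilde\lambda_{\widetilde J^c})},\qquad d_1(J,\widetilde J)\le\frac{[EU_J]_{5/3}}{\operatorname{sep}(\lambda_J,\widetilde\lambda_{\widetilde J^c})}.$$
Section 3.3 derives bounds that use only the spectrum of $M$.

3. Section 3.4 contains the lower bounds, **Propositions 2 and 3**. They complete the following equivalences:
$$C_{\rm H}(p,\infty)=1\iff p\le\tfrac52,\qquad C_{\rm H}(1,r)=1\iff r\ge\tfrac53,$$
$$C_{\rm N}(p,r)=1\iff p\le2\le r.$$

4. Section 3.5 treats equal exponents. **Proposition 4** states that, as $p\to2$,
$$C_{\rm H}(p,p)-1\asymp(p-2)^2,\qquad C_{\rm N}(p,p)-1\asymp|p-2|.$$

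5. Section 4 applies the upper bound to graph Laplacians, and shows with eight vertices that $5/2$ is sharp there too.

## 2 Preliminaries

### 2.1 A Family of Metrics on $Gr(q,\mathbb C^n)$

The numbers $\sin\theta_k$ are the singular values of $\widetilde U_{\widetilde J^c}^\dagger U_J$, and also those of $U_{J^c}^\dagger\widetilde U_{\widetilde J}$ (see [2, Section VII.1]). The quantity $d_p$ is $(2q)^{-1/p}$ times the Schatten $p$-norm of the difference of the two orthogonal projections, so it is a metric.

Both $d_p$ and $[\cdot]_p$ are nondecreasing in $p$. If $1/p+1/p'=1$, then $[\cdot]_p$ and $[\cdot]_{p'}$ are dual norms for the pairing $\frac1q\operatorname{tr}(X^\dagger Y)$.

Below, $A=\operatorname{diag}(a_1,\dots,a_m)$ and $B=\operatorname{diag}(b_1,\dots,b_q)$, with $\delta=\min_{j,k}|a_j-b_k|>0$, and $X\in\mathbb C^{m\times q}$.

**Lemma 1 (Known results).**

1. ([4, 13]; see [11, Theorem 3.1].) If $A,B$ are real, then $\delta\|X\|_2\le\frac\pi2\|AX-XB\|_2$. For complex $A,B$ the same holds with $2.91$ in place of $\frac\pi2$ [3].
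2. (Mirsky [10].) For matrices $X,W$ of the same size, $\sum_k(s_k(X)-s_k(W))^2\le\|X-W\|_F^2$.
3. (Lidskii; see [2, Section III.4].) Let $H,H'$ be $q\times q$ Hermitian matrices with eigenvalues $h_k,h_k'$ in decreasing order. Then $(h_k+h'_{q+1-k})_k$ is majorized by the vector of eigenvalues of $H+H'$.

### 2.2 Some Results Involving Real Numbers

The first lemma distinguishes the line from the plane. After the signs of some rows and columns are changed, the matrix $1/(a_j-b_k)$ has no entry below $-1/3$.

**Lemma 2.** Let $a_j,b_k$ be real, with $\delta\ge1$. There are odd integers $\ell(a_j)$ and even integers $\ell(b_k)$ with the following property. Put
$$\alpha_j=\sin\tfrac{\pi\ell(a_j)}2,\qquad\beta_k=\cos\tfrac{\pi\ell(b_k)}2,\qquad \ell_{jk}=|\ell(a_j)-\ell(b_k)|,\qquad\mu_{jk}=\frac{\alpha_j\beta_k}{a_j-b_k}.$$
Then $\alpha_j,\beta_k\in\{1,-1\}$, and
$$\mu_{jk}\in\begin{cases}(0,1]&\text{if }\ell_{jk}=1,\\ [-\frac13,0)&\text{if }\ell_{jk}=3,\\ (0,\frac15]&\text{if }\ell_{jk}=5,\\ [-\frac17,\frac17]&\text{if }\ell_{jk}\ge7.\end{cases}$$

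*Proof.* List all the $a_j$ and $b_k$ in increasing order, and cut the list into maximal runs of $a$'s and of $b$'s. The runs alternate. Number them from left to right by consecutive integers, so that the runs of $b$'s are even. Let $\ell$ give the number of the run containing a point.

Between $a_j$ and $b_k$ there are $\ell_{jk}$ gaps separating consecutive runs, each of length at least $1$. Hence $|a_j-b_k|\ge\ell_{jk}$.

Also $\alpha_j\beta_k=\sin\frac\pi2(\ell(a_j)-\ell(b_k))$, and $\ell(a_j)-\ell(b_k)$ has the sign of $a_j-b_k$. Therefore $\mu_{jk}=\sin(\pi\ell_{jk}/2)/|a_j-b_k|$, which gives the four cases. ∎

We write $x_+=\max(x,0)$.

**Lemma 3.** For $s,s'\in[0,\frac85]$,
$$(s-1)^3+(s'-1)^3\ \le\ 4\left(\sqrt{\tfrac{s^2+s'^2}2}-1\right)_+^2.$$

*Proof.* Let $\eta=\frac{s+s'}2-1$ and $\omega=\frac{|s-s'|}2$, so that $\eta+\omega\le\frac35$. The left side equals $2\eta^3+6\eta\omega^2$, so we may assume $\eta>0$.

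Write $\sqrt{(s^2+s'^2)/2}=1+\eta+e$. Then $e\ge0$ and $\omega^2=e(2+2\eta+e)$. Half the difference between the right and left sides is
$$D=(2-\eta)\eta^2-2(1+3\eta)\eta e+(2-3\eta)e^2.$$

If $\eta\le\frac16$, then $D\ge\frac32\eta^2-3\eta e+\frac32e^2\ge0$.

If $\frac16\le\eta\le\frac35$, then $e\le\frac12\omega^2\le\frac12(\frac{13}{30})^2<\frac1{10}$ and $2-3\eta>0$. Hence
$$D\ge\eta\left(\tfrac75\eta-\eta^2-\tfrac15\right).$$
The bracket is increasing on this interval and equals $\frac1{180}$ at $\eta=\frac16$. ∎

## 3 Results on Perturbation Upper and Lower Bounds

### 3.1 Elementary Results on the Sylvester Equation

The following reduction is standard (compare [5] and [1, Lemma 6]). We include it because the examples need its explicit form.

**Lemma 4.**

1. Given $M,\widetilde M,J,\widetilde J$, let $A=\operatorname{diag}(\widetilde\lambda_{\widetilde J^c})$, $B=\operatorname{diag}(\lambda_J)$ and $X=\widetilde U_{\widetilde J^c}^\dagger U_J$. Then $[X]_p=d_p(J,\widetilde J)$ and $[AX-XB]_r\le[EU_J]_r$.

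2. Given $A,B,X$, let $J=\widetilde J=\{1,\dots,q\}$ and
$$M=\begin{pmatrix}B&0\\0&A\end{pmatrix},\qquad K=\begin{pmatrix}0&-X^\dagger\\X&0\end{pmatrix},\qquad\widetilde M=e^{tK}Me^{-tK}.$$
Take the columns of $I$ and of $e^{tK}$ as eigenvectors. Then $\widetilde\lambda_j=\lambda_j$ for all $j$, and as $t\downarrow0$,
$$d_p(J,\widetilde J)=t[X]_p+O(t^2),\qquad[EU_J]_r=t[AX-XB]_r+O(t^2),$$
$$\|E\|_2=t\max\big(\|AX-XB\|_2,\ \|A^\dagger X-XB^\dagger\|_2\big)+O(t^2).$$

3. $C_{\rm N}(p,r)$ is the least $C$ such that $\delta[X]_p\le C[AX-XB]_r$ for all $A,B,X$. The same holds for $C_{\rm H}(p,r)$ with $A,B$ real. In both cases $C(p,r)=C(r',p')$.

*Proof.* 1. Normality gives $\widetilde U_{\widetilde J^c}^\dagger\widetilde M=A\widetilde U_{\widetilde J^c}^\dagger$. Hence $AX-XB=\widetilde U_{\widetilde J^c}^\dagger EU_J$, and $\widetilde U_{\widetilde J^c}^\dagger$ is a contraction.

2. The lower left block of $e^{-tK}$ is $-tX+O(t^2)$, and
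$$E=t(KM-MK)+O(t^2)=-t\begin{pmatrix}0&(A^\dagger X-XB^\dagger)^\dagger\\AX-XB&0\end{pmatrix}+O(t^2).$$

3. The description of the constants follows from parts 1 and 2. The adjoint of the map $Y\mapsto(Y_{jk}/(a_j-b_k))$ is the map of the same form built from $\bar a_j,\bar b_k$. Duality gives the last statement. ∎

### 3.2 Distance Between Invariant Subspaces of Hermitian Matrices with Interlaced Spectra

The next lemma is the core of the paper. Its proof first obtains a quadratic inequality with a nonnegative remainder $\Gamma$. It then shows that the same remainder bounds the third moment of the singular values about $1$.

**Lemma 5.** Let $A,B$ be real with $\delta\ge1$, and let $\|AX-XB\|_2\le1$. Then the numbers $s_k=s_k(X)$ satisfy
$$\sum_{k=1}^q(s_k^2-1)(s_k+3)\le0.\tag{2}$$
Consequently $[X]_{5/2}\le1$, with equality only if every $s_k$ equals $1$.

*Proof.* With the notation of Lemma 2, put
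$$Z=\operatorname{diag}(\alpha_j)\,(AX-XB)\,\operatorname{diag}(\beta_k).$$
Then $\|Z\|_2\le1$ and $X=\mu\circ Z$. Define
$$\Gamma=\sum_{j,k}(1-\mu_{jk})(1+3\mu_{jk})\,|Z_{jk}|^2.$$

*Step 1: a quadratic inequality.* Expanding the product,
$$\Gamma=\|Z\|_F^2+2\operatorname{tr}(Z^\dagger X)-3\|X\|_F^2\ \le\ q+2\sum_ks_k-3\sum_ks_k^2\qquad(\text{since }\|Z\|_2\le1).$$
That is,
$$\sum_k(s_k-1)(3s_k+1)\le-\Gamma.\tag{3}$$

*Step 2: an approximation of $X$.* Let $W=\phi\circ Z$, where
$$\phi_{jk}=\begin{cases}1&\text{if }\ell_{jk}=1,\\-\frac13&\text{if }\ell_{jk}\in\{3,5\},\\0&\text{if }\ell_{jk}\ge7.\end{cases}$$
Every entry satisfies $(\mu-\phi)^2\le(1-\mu)(1+3\mu)$:

- If $\ell_{jk}=1$, this follows from $0\le1-\mu\le1+3\mu$.
- If $\ell_{jk}\in\{3,5\}$, it follows from $0\le1+3\mu\le9(1-\mu)$.
- If $\ell_{jk}\ge7$, it follows from $\frac1{49}\le\frac67\cdot\frac47$.

Therefore
$$\|X-W\|_F^2\le\Gamma.\tag{4}$$

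*Step 3: $W$ is a contraction on each of two groups of columns.* Let $S=\operatorname{diag}(\beta_k)$ and $\Pi_\pm=\frac12(I\pm S)$. Fix a sign $\sigma$.

The labels $\ell(b_k)$ with $\beta_k=\sigma$ lie in one even residue class modulo $4$. For each row $j$, let $n_j$ be the one of $\ell(a_j)\pm1$ that lies in this class. For these columns, $\ell_{jk}=1$ exactly when $n_j=\ell(b_k)$, and $\ell_{jk}\in\{3,5\}$ exactly when $|n_j-\ell(b_k)|=4$. Comparing entries gives a Fourier representation of the kind used in [4]:
$$W\Pi_\sigma=\frac1{2\pi}\int_0^{2\pi}\left(1-\tfrac23\cos4t\right)\operatorname{diag}(e^{\mathrm in_jt})\;Z\Pi_\sigma\;\operatorname{diag}(e^{-\mathrm i\ell(b_k)t})\,dt.$$
This is an average of contractions against a probability density. Hence $\|W\Pi_\sigma\|_2\le1$.

*Step 4: pairing large singular values with small ones.* For any matrix $T$ with $q$ columns, put
$$\widehat T=\begin{pmatrix}T\Pi_+\\T\Pi_-\end{pmatrix},\qquad\text{so that}\qquad\widehat T^\dagger\widehat T=\tfrac12\big(T^\dagger T+ST^\dagger TS\big).$$
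We have $\|\widehat T\|_F=\|T\|_F$ and $\|\widehat T\|_2=\max_\sigma\|T\Pi_\sigma\|_2$. In particular $\|\widehat W\|_2\le1$.

The function $f(x)=(\sqrt x-1)_+^2$ is convex on $[0,\infty)$, because its derivative $(1-x^{-1/2})_+$ is nondecreasing. Both $X^\dagger X$ and $SX^\dagger XS$ have eigenvalues $s_k^2$. Thus
$$\begin{aligned}\sum_kf\Big(\frac{s_k^2+s_{q+1-k}^2}2\Big)&\le\sum_k\big(s_k(\widehat X)-1\big)_+^2&&\text{(Lemma 1.3 and convexity)}\\&\le\sum_k\big(s_k(\widehat X)-s_k(\widehat W)\big)^2&&\text{(since }s_k(\widehat W)\le1)\\&\le\|X-W\|_F^2\ \le\ \Gamma&&\text{(Lemma 1.2 and (4)).}\end{aligned}$$

By Lemma 1.1, every $s_k$ is at most $\frac\pi2<\frac85$. Apply Lemma 3 to each pair $(s_k,s_{q+1-k})$ and sum over $k=1,\dots,q$. Each cube is counted twice, so
$$\sum_k(s_k-1)^3\le2\Gamma.\tag{5}$$

*Step 5: conclusion.* We have the identity
$$(s^2-1)(s+3)=(s-1)^3+2(s-1)(3s+1).$$
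Adding (5) to twice (3) therefore gives (2).

The fourth derivative of $s^{5/2}$ is negative for $s>0$. By Taylor's theorem, for all $s\ge0$,
$$s^{5/2}-1\ \le\ \tfrac52(s-1)+\tfrac{15}8(s-1)^2+\tfrac5{16}(s-1)^3\ =\ \tfrac5{16}(s^2-1)(s+3),$$
with equality only at $s=1$. Summing over the $s_k$ and using (2) finishes the proof. ∎

**Proposition 1.** Let $M,\widetilde M$ be Hermitian, let $\delta=\operatorname{sep}(\lambda_J,\widetilde\lambda_{\widetilde J^c})>0$, and put $\rho=\|EU_J\|_2/\delta$. Then:

1. $\displaystyle\sum_{k=1}^q(\sin^2\theta_k-\rho^2)(\sin\theta_k+3\rho)\le0$.
2. $d_{5/2}(J,\widetilde J)\le\rho$, with equality if and only if $\sin\theta_k=\rho$ for all $k$.
3. $d_1(J,\widetilde J)\le[EU_J]_{5/3}/\delta$.

*Proof.* Take $A,B,X$ from Lemma 4.1. If $\rho=0$, then $X=0$ and there is nothing to prove. Otherwise Lemma 5, applied to $A/\delta$, $B/\delta$ and $X/\rho$, gives parts 1 and 2.

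Thus $C_{\rm H}(\frac52,\infty)=1$. By Lemma 4.3, $C_{\rm H}(1,\frac53)=1$, which is part 3. ∎

For Hermitian matrices this strengthens [1, Corollary 5.1], which is the case $p=2$ of the following statement.

**Corollary 1.** Let $M,\widetilde M$ be Hermitian and $1\le p\le\frac52$. If the denominator below is positive, then
$$d_p(J,\widetilde J)\le\frac{\min\big(1,(\frac{n-q}q)^{1/p}\big)}{\max\big(\operatorname{sep}(\lambda_J,\widetilde\lambda_{\widetilde J^c}),\ \operatorname{sep}(\lambda_{J^c},\widetilde\lambda_{\widetilde J})\big)}\,\|E\|_2.$$

*Proof.* The statement is symmetric in $M$ and $\widetilde M$, so we may assume that the first separation, $\delta$, is the larger one.

The matrix $X$ of Lemma 4.1 has $q$ columns. Its adjoint has $n-q$ columns and satisfies $\|BX^\dagger-X^\dagger A\|_2\le\|E\|_2$. Applying Lemma 5 to both, after scaling, and using $[\cdot]_p\le[\cdot]_{5/2}$, we get
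$$\sum_k\sin^p\theta_k\le\min(q,n-q)\,\big(\|E\|_2/\delta\big)^p.\qquad∎$$

### 3.3 Bounds in Terms of the Unperturbed Spectrum Only

**Corollary 2.** Let $M,\widetilde M$ be Hermitian, with the eigenvalues of each indexed in increasing order. Let $g=\operatorname{sep}(\lambda_J,\lambda_{J^c})>0$ and $1\le p\le\frac52$.

1. If $\|E\|_2<g$, then
$$d_p(J,J)\le\min\Big(1,\big(\tfrac{n-q}q\big)^{1/p}\Big)\frac{\|E\|_2}{g-\|E\|_2}.$$
2. For every $\widetilde J$,
$$\Big(\frac1q\sum_k\sin^p2\theta_k\Big)^{1/p}\le\frac{2\|E\|_2}g.$$

*Proof.* 1. Weyl's inequality $|\widetilde\lambda_j-\lambda_j|\le\|E\|_2$ gives $\operatorname{sep}(\lambda_J,\widetilde\lambda_{J^c})\ge g-\|E\|_2$. Apply Corollary 1.

2. We use the reflection argument of [5]. Let $Q=\widetilde U_{\widetilde J}\widetilde U_{\widetilde J}^\dagger$ and $R=2Q-I$. Since $R$ commutes with $\widetilde M$, we have $RMR-M=E-RER$, which has norm at most $2\|E\|_2$.

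The matrix $RMR$ has eigenvalues $\lambda_j$ and eigenvectors $R\mathbf u_j$. Proposition 1, applied to $M$ and $RMR$, gives $[X]_p\le2\|E\|_2/g$ for
$$X=U_{J^c}^\dagger RU_J=2U_{J^c}^\dagger QU_J.$$
Finally $X^\dagger X=4(H-H^2)$, where $H=U_J^\dagger QU_J$ has eigenvalues $\cos^2\theta_k$. So the singular values of $X$ are the numbers $\sin2\theta_k$. ∎

When $p=2$ and $\|E\|_2<g/2$, part 1 is the Hermitian case of the last bound in [1, Proposition 2.1].

### 3.4 Lower Bounds

For the Hermitian examples we use equally spaced interlaced eigenvalues, a classical source of examples for the Sylvester equation [4, 5, 8]. Let
$$A=\operatorname{diag}(-2,0,2),\qquad B=\operatorname{diag}(-1,1),$$
so that $\delta=1$. For real $\tau$ and $h\ge\tau^2/4$, put $v=\tau/4$ and $w=\sqrt{h/2-\tau^2/8}$, and let
$$X=\begin{pmatrix}1+v&v\\w&w\\v&1+v\end{pmatrix},\qquad Y=AX-XB=\begin{pmatrix}-1-v&-3v\\w&-w\\3v&1+v\end{pmatrix}.\tag{6}$$
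Both matrices have $(1,1)^T$ and $(1,-1)^T$ as right singular vectors. Their squared singular values are
$$\{1,\ 1+h+\tau\}\ \text{ for }X,\qquad\{(1+\tau)^2,\ 1+h-\tau\}\ \text{ for }Y.\tag{7}$$

**Proposition 2.**

1. For every $p>\frac52$ we have $C_{\rm H}(p,\infty)>1$. Moreover, the inequalities of Corollaries 1 and 2 all fail for some real symmetric matrices with $n=5$ and $q=2$.
2. If $r<\infty$ and $C_{\rm H}(p,r)=1$, then
$$p<\tfrac52\qquad\text{and}\qquad(5-2p)(2r-3)\ge1.\tag{8}$$
In particular, $C_{\rm H}(1,r)>1$ for $r<\frac53$, and $C_{\rm H}(p,p)>1$ for $p\ne2$.

*Proof.* By monotonicity we may assume $p<\infty$. If a matrix with two columns has squared singular values $x_1,x_2$ near $1$, then
$$\log[\,\cdot\,]_p=\frac12\log\frac{x_1+x_2}2+\frac{p-2}{32}(x_1-x_2)^2+O\big(|x_1-1|^3+|x_2-1|^3\big).$$
In (7) the two sums are $2+h+\tau$ and $2+h+\tau+\tau^2$. Put $x=h+\tau$ and $y=h-3\tau$. For finite $r$, up to terms of third order in $(h,\tau)$,
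$$\begin{aligned}32\log\frac{[X]_p}{[Y]_r}&=-8\tau^2+(p-2)x^2-(r-2)y^2\\&=\big(p-\tfrac52\big)x^2+xy-\big(r-\tfrac32\big)y^2\qquad(\text{since }4\tau=x-y).\end{aligned}\tag{9}$$

1. Take $\tau>0$ and $h=3\tau+\tau^2$. Both singular values of $Y$ then equal $1+\tau$, so $\|Y\|_2=[Y]_2$. Here $x=4\tau+\tau^2$ and $y=\tau^2$, and (9) gives
$$\log\frac{[X]_p}{\|Y\|_2}=\frac12\Big(p-\frac52\Big)\tau^2+O(\tau^3).\tag{10}$$
Fix $\tau$ small enough that this is positive, and form $M,\widetilde M$ as in Lemma 4.2. They are real symmetric with the same simple eigenvalues, and every separation in Corollaries 1 and 2 equals $1$. In each of the three inequalities, the ratio of the left side to the right side tends to $[X]_p/\|Y\|_2>1$ as $t\downarrow0$.

2. Every ray from the origin into the half-plane $h>0$ satisfies $h\ge\tau^2/4$ near the origin. So if $C_{\rm H}(p,r)=1$, the quadratic form in (9) is nonpositive on this half-plane. Being even and continuous, it is nonpositive everywhere. This forces $p\le\frac52$ and $4(\frac52-p)(r-\frac32)\ge1$, which give (8).

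For $p=1$, condition (8) reads $r\ge\frac53$. For $r=p$, it requires $1-4(p-2)^2\ge1$. ∎

As a numerical instance, take $v=\frac1{23}$ and $w=\frac{12}{23}$ in (6), and multiply by $23$:
$$X=\begin{pmatrix}24&1\\12&12\\1&24\end{pmatrix},\qquad Y=\begin{pmatrix}-24&-3\\12&-12\\3&24\end{pmatrix}.$$
Here $Y^TY=27^2I$, and $X$ has singular values $\sqrt{913}$ and $23$.

| $p$ | $2$ | $5/2$ | $3$ | $\infty$ |
|---|---|---|---|---|
| $[X]_p/27$ | $0.9945$ | $0.9989$ | $1.0033$ | $1.1191$ |

For normal matrices, neither exponent in the result $C_{\rm N}(2,2)=1$ can be improved.

**Proposition 3.** For all $1\le p,r\le\infty$,
$$C_{\rm N}(p,r)\ge\max\big(2^{1/2-1/p},\ 2^{1/r-1/2}\big).$$
Hence $C_{\rm N}(p,r)=1$ if and only if $p\le2\le r$. The lower bound is approached by $4\times4$ unitary matrices, and its first term remains valid when $[EU_J]_r$ in (1) is replaced by $\|E\|_2$.

*Proof.* Let $A=\operatorname{diag}(\mathrm i,-\mathrm i)$ and $B=\operatorname{diag}(1,-1)$, so that $\delta=\sqrt2$. Put
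$$F=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad D=(a_j-b_k)=\begin{pmatrix}\mathrm i-1&\mathrm i+1\\-\mathrm i-1&-\mathrm i+1\end{pmatrix}.$$
The singular values of $F$ are $2$ and $0$, and $D^\dagger D=4I$.

For $X=F$ we have $AX-XB=D$, and $\delta[F]_p/[D]_r=2^{1/2-1/p}$. Also $A^\dagger X-XB^\dagger=\bar D$ has the same norm as $D$, which gives the statement about $\|E\|_2$.

For $X=\bar D$ we have $AX-XB=2F$, and $\delta[\bar D]_p/[2F]_r=2^{1/r-1/2}$.

In both cases Lemma 4.2 produces unitary $M,\widetilde M$. Finally, if $p\le2\le r$, then $C_{\rm N}(p,r)\le C_{\rm N}(2,2)=1$. ∎

Propositions 1 and 2 show that condition (8) is sufficient as well as necessary when $p=1$, and that its limiting form is exact when $r=\infty$. It is also sufficient when $r=2$. We have not decided whether it is sufficient for all pairs $(p,r)$.

### 3.5 The Same Schatten Norm on Both Sides

By Lemma 4.3, $C_{\rm H}(p,p)$ and $C_{\rm N}(p,p)$ are the best constants for the Sylvester equation in the Schatten $p$-norm. Ordinary interpolation bounds both by $1+O(|p-2|)$. In the Hermitian case, the sign pattern of Lemma 2 removes the linear term.

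**Proposition 4.** Let $1<p<\infty$ and $\vartheta=|1-2/p|$.

1. $2^{\vartheta/2}\le C_{\rm N}(p,p)\le2.91^\vartheta$.
2. $\displaystyle C_{\rm H}(p,p)\le\Big(\frac{4+7\pi\vartheta}{4-\pi\vartheta}\Big)^{\vartheta}$. The right side is $1+2\pi\vartheta^2+O(\vartheta^3)$.
3. There is an absolute constant $c_0>0$ such that $C_{\rm H}(p,p)\ge1+c_0(p-2)^2$ for all $p$ sufficiently close to $2$.

*Proof.* We begin with part 2, using Stein's method of analytic families [12]. By Lemma 4.3 and scaling, we may assume $p>2$ and $\delta=1$. It suffices to bound the Schatten $p$-norm of the map $Z\mapsto\mu\circ Z$, with $\mu$ as in Lemma 2.

For $0\le\operatorname{Re}z\le1$, define
$$c=\frac{z-\vartheta}{z+\vartheta},\qquad\mu_{jk}(z)=\frac{\mu_{jk}+c}{1+c\mu_{jk}},$$
with $\mu_{jk}(z)=1$ when $\mu_{jk}=1$. These functions are continuous on the strip and analytic inside it. They satisfy $|\mu_{jk}(z)|\le1$ and $\mu(\vartheta)=\mu$. In particular, $Z\mapsto\mu(z)\circ Z$ is a contraction in the Frobenius norm.

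Now let $\operatorname{Re}z=1$, and write $c=c_1+\mathrm ic_2$. The number $1-c=2\vartheta/(z+\vartheta)$ lies on the circle with diameter $[0,\frac{2\vartheta}{1+\vartheta}]$. Hence
$$\frac{1-\vartheta}{1+\vartheta}\le c_1\le1,\qquad|c_2|\le\frac\vartheta{1+\vartheta},\qquad|1-c^2|\le\frac{4\vartheta}{1+\vartheta}.$$
Put $\xi_{jk}=1/\mu_{jk}=\alpha_j\beta_k(a_j-b_k)$ and $T_{jk}=Z_{jk}/(\xi_{jk}+c)$. Then
$$\mu(z)\circ Z=cZ+(1-c^2)T.$$
By Lemma 2, either $\xi_{jk}\ge1$ or $\xi_{jk}\le-3$. Therefore $|\xi_{jk}+c_1|\ge1+c_1\ge\frac2{1+\vartheta}$.

Split $T$ into four blocks according to the signs $\alpha_j$ and $\beta_k$. On a block $T'$, the product $\sigma=\alpha_j\beta_k$ is constant, and
$$\big((\sigma a_j+c_1)-\sigma b_k\big)T_{jk}=Z_{jk}-\mathrm ic_2T_{jk}.$$
This is a Sylvester equation with real diagonal coefficients and separation at least $\frac2{1+\vartheta}$. Lemma 1.1 gives
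$$\|T'\|_2\le\frac{\pi(1+\vartheta)}4\Big(\|Z\|_2+\frac\vartheta{1+\vartheta}\|T'\|_2\Big),\qquad\text{so}\qquad\|T'\|_2\le\frac{\pi(1+\vartheta)}{4-\pi\vartheta}\|Z\|_2.$$
The norm of $T$ is at most twice the largest norm of a block. Consequently
$$\|\mu(z)\circ Z\|_2\le\kappa\|Z\|_2,\qquad\text{where }\ \kappa=1+\frac{8\pi\vartheta}{4-\pi\vartheta}=\frac{4+7\pi\vartheta}{4-\pi\vartheta}.$$

Let $Z=P_1D_1Q_1^\dagger$ and $W=P_2D_2Q_2^\dagger$ be reduced singular value decompositions, normalized by $\operatorname{tr}D_1^p=\operatorname{tr}D_2^{p'}=1$. The function
$$\Phi(z)=\operatorname{tr}\Big(Q_2D_2^{p'(1+z)/2}P_2^\dagger\;\big(\mu(z)\circ(P_1D_1^{p(1-z)/2}Q_1^\dagger)\big)\Big)$$
is bounded and continuous on the strip, and analytic inside it. It satisfies $|\Phi|\le1$ on $\operatorname{Re}z=0$ and $|\Phi|\le\kappa$ on $\operatorname{Re}z=1$. By the three lines theorem,
$$\big|\operatorname{tr}\big(W^\dagger(\mu\circ Z)\big)\big|=|\Phi(\vartheta)|\le\kappa^\vartheta.$$
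This proves part 2.

The lower bound in part 1 is Proposition 3. The upper bound follows from the same three lines argument, applied to the constant family $\delta/(a_j-b_k)$, together with Lemma 1.1.

For part 3, take $h=1$ in (6). By (7), there is an absolute constant $K>0$ such that, for $1\le p\le3$ and $|\tau|\le\frac12$,
$$2\big([X]_p^p-[Y]_p^p\big)=1+(2+\tau)^{p/2}-(1+\tau)^p-(2-\tau)^{p/2}\ \ge\ \gamma\tau-K\tau^2,$$
where $\gamma=p(2^{p/2-1}-1)$. As $p\to2$ we have $\gamma\sim(p-2)\log2$. For $p$ near $2$ we may therefore choose $\tau=\gamma/(2K)$, and the right side becomes $\gamma^2/(4K)$. Since $[Y]_p$ stays bounded, part 3 follows. ∎

## 4 Application to a Graph Connection Problem

We return to the setting of [1, Section 4]. A weighted graph $\widetilde G$ is obtained from $G$ by adding edges between different components. The Laplacians are $L$ and $\widetilde L$, with eigenvalues indexed in increasing order. Let $\varepsilon$ be the maximum external degree, that is, the largest total weight of new edges at a vertex.

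The subspace studied in [1] is the null-space of $L$. Its eigenvalues lie to one side of the remaining ones, so the classical theorem [5] has constant $1$ for every $p$. Here we allow any set $J$ of eigenvalues. For example, $J$ may consist of modes of one cluster whose eigenvalues interlace those of another.

### 4.1 Bound with Known Spectrum of $L$

**Proposition 5.** If $\varepsilon<g=\operatorname{sep}(\lambda_J,\lambda_{J^c})$, then for $1\le p\le\frac52$,
$$d_p(J,J)\le\frac\varepsilon{g-\varepsilon}.\tag{11}$$

*Proof.* The matrix $\widetilde L-L$ is the Laplacian of the new edges, so it is positive semidefinite. Its norm is at most $2\varepsilon$ [1, Lemma 10]. Hence $\|(\widetilde L-\varepsilon I)-L\|_2\le\varepsilon$. Apply Corollary 2.1 to $M=L$ and $\widetilde M=\widetilde L-\varepsilon I$, which has the same eigenvectors as $\widetilde L$. ∎

### 4.2 Example

**Proposition 6.** For every $p>\frac52$, inequality (11) fails for a graph made of two weighted copies of $K_4$ joined by a perfect matching, with $q=2$, $g=1$ and all sufficiently small $\varepsilon>0$.

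*Proof.* By (10), after scaling, there are real $3\times2$ matrices $X$ and $Y=AX-XB$ with $Y^TY=I$ and $[X]_p>1$. Here $A=\operatorname{diag}(-2,0,2)$ and $B=\operatorname{diag}(-1,1)$.

Append a third column to $Y$ to obtain an orthogonal matrix $R$. Let $V$ be a real $4\times3$ matrix whose columns are orthonormal and orthogonal to $(1,1,1,1)^T$. Define
$$L_1=VR\operatorname{diag}(8,10,9)R^TV^T,\qquad L_2=V\operatorname{diag}(7,9,11)V^T.$$
Both matrices have zero row sums. Each differs from $9VV^T$ by a matrix of norm at most $2$, and the off-diagonal entries of $9VV^T$ equal $-\frac94$. So both have negative off-diagonal entries, and each is the Laplacian of a weighted $K_4$.

Let $L=L_1\oplus L_2$, and join corresponding vertices by edges of weight $\varepsilon$:
$$\widetilde L=L+\varepsilon\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.$$
The spectrum of $L$ is $0,0,7,8,9,9,10,11$. Let $J$ index the eigenvalues $8$ and $10$, so that $g=1$.

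These two eigenvalues are $9+b_k$ for $k=1,2$. They are simple, with eigenvectors $\mathbf x_k=(VY\mathbf e_k,0)$. So the corresponding unit eigenvectors $\widetilde{\mathbf x}_k$ of $\widetilde L$ can be chosen to tend to $\mathbf x_k$ as $\varepsilon\to0$.

Among the eigenvectors of $L$ indexed by $J^c$ we may take $\mathbf y_j=(0,V\mathbf e_j)$, $j=1,2,3$, with eigenvalues $9+a_j$. Then
$$\big(b_k-a_j+o(1)\big)\,\mathbf y_j^T\widetilde{\mathbf x}_k=\mathbf y_j^T(\widetilde L-L)\widetilde{\mathbf x}_k=-\varepsilon Y_{jk}+o(\varepsilon).$$
Hence $\mathbf y_j^T\widetilde{\mathbf x}_k=\varepsilon X_{jk}+o(\varepsilon)$. These entries form three rows of $U_{J^c}^\dagger\widetilde U_J$, so
$$d_p(J,J)\ge\varepsilon[X]_p+o(\varepsilon).$$
Since $[X]_p>1$, this exceeds $\varepsilon/(1-\varepsilon)$ for all sufficiently small $\varepsilon$. ∎
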